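# Optimal Learning Rates for Distributional Classification under Geometric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods classify distributions by embedding them into a Hilbert space and training a support vector machine (SVM) there. In $\mathbb R^d$, the learning rates of Gaussian SVMs are explained by a geometric noise condition. We show that the recently proposed Hilbert space variant of this condition holds only for pure label noise, and we develop the infinite-dimensional theory under the classical condition instead. The input law may have any $L^3$ density with respect to any log-concave measure. Under a mild decay condition on the covariance eigenvalues $\sigma_j$ of that measure, the number of examples needed for margin $\delta$ and excess risk of order $\varepsilon$ is
$$\prod_{j\ge1}\max\Big\{1,\ \frac{\ln(1/\varepsilon)}{\delta}\sqrt{\frac{\sigma_j}{j}}\Big\},$$
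up to a constant factor in $\delta$ and a power of $\varepsilon$. No method does better, and the ordinary hinge-loss Gaussian SVM attains this bound, also under two-stage sampling. For $\sigma_j\asymp j^{-b}$ and margin-noise exponent $\beta$, the minimax rate is $(\ln\ln N)^\beta(\ln N)^{-\beta(b+1)/2}$. No local averaging rule improves on $(\ln N)^{-\beta b/2}$.

## 1 Introduction

In many classification problems the inputs are probability distributions that are observed only through samples. Examples arise in causal learning (Lopez-Paz et al. 2015) and medical screening (Massiani et al. 2025). The standard approach maps each input to its kernel mean embedding (KME) and applies a Gaussian kernel machine in the embedding space (Muandet et al. 2012; Szabó et al. 2016).

The difficulty of classification depends on how much informative mass lies near the decision boundary. Steinwart and Scovel (2007) turned this idea into learning rates for Gaussian SVMs on $\mathbb R^d$ without any smoothness assumption. Their proof convolves the Bayes classifier with a Gaussian of width $\gamma$, at a cost of order $\gamma^{-d}$ in squared norm. It therefore does not apply to KMEs, which typically span an infinite-dimensional space.

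Fiedler (2026) asked for such a theory in Hilbert spaces and proposed a modified noise condition. As we show in Proposition 3, that condition forces the labels to be independent fair coin flips. Two questions thus remain. What can be learned in infinite dimension under a geometric noise condition, and does the Gaussian SVM learn it? We answer both for inputs dominated by a log-concave measure.

**Related Work.** Blaschzyk and Steinwart (2018) and Hamm and Steinwart (2021) refine the geometric theory in finite ambient dimension. For functional data, logarithmic rates under smoothness assumptions have been derived from small-ball probabilities (Mas 2012) and metric entropy (Meister 2016).

The closest results in terms of covariance eigenvalues concern Lipschitz regression. Adcock, Griebel, and Maier (2024) characterize recovery from linear information under Gaussian measures. For noisy samples and inputs with independent coordinates, Adcock, Maier, and Parhi (2025) place the minimax error between $e^{-C\sqrt{\ln N}}$ and $(\ln N/\ln\ln N)^{-(b-1)/2}$ when $\sigma_j=j^{-b}$. For exponential spectra they leave the constant in the exponent open. Bizeul and Klartag (2025) study polynomial estimators under log-concave measures on $\mathbb R^d$. We know of no earlier matching bounds for classification under geometric noise in infinite dimension.

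Our proofs use the heat flow convexity theorem of Klartag and Putterman (2023). Heat flow methods have recently been used for polynomial approximation under strongly log-concave measures, in work announced by Bizeul and Klartag; see Lange, Marcussen, and Vasilyan (2026, Appendix A). The proof in arXiv:2612.27425 (Theorem 40) passes from large to small noise, as we do. We also write the Gaussian kernel as the square of another kernel. This device is related to the Schur product inequality of Vybíral (2020) and to quantum hypothesis testing (Helstrom 1976).

**Contributions.** We prove an approximation theorem for Gaussian kernels that holds for every log-concave measure and involves only its covariance (Theorem 7). It yields a sample size bound for the SVM (Theorem 8). We match this by a lower bound for all methods, valid for each log-concave measure separately (Theorem 9). Local averaging rules obey a larger lower bound (Theorem 10). Finally, we obtain the minimax rate up to constants for polynomial spectra, and its exact leading exponent for exponential spectra (Theorem 11). Complete proofs are in the supplementary material.

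## 2 Preliminaries

**General background.** Throughout, $\mathcal H$ is a separable real Hilbert space, and $\varphi_s$ is the density of $\mathcal N(0,sI)$ on $\mathbb R^d$. A probability measure on $\mathbb R^d$ is *log-concave* if it has a log-concave density on some affine subspace. A Borel probability measure on $\mathcal H$ is log-concave if all its finite-dimensional continuous linear images are. Linear images and convolutions preserve log-concavity. We rely on two published results.

**Proposition 1** (Klartag and Putterman 2023, Theorem 2.4). *Let $X\sim\mu$ have a log-concave density on $\mathbb R^d$, and let $\xi\sim\mathcal N(0,I)$ be independent of $X$. For $u\in L^2(\mu)$, put $u_s=\mathbb E[u(X)\mid X+\sqrt s\,\xi]$. Then for $s>0$ and $\theta\in(0,1]$,*
$$\|u_{\theta s}\|_2\le\|u\|_2^{1-\theta}\,\|u_s\|_2^{\theta}.$$

The cited theorem states that $s\mapsto\ln\|u_s\|_2$ is convex on $[0,\infty)$ for nonzero $u\in H^1(\mu)$. The inequality extends to $L^2(\mu)$ by density, since conditional expectations are contractions.

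**Proposition 2** (slicing theorem, Klartag and Lehec 2025). *There is a universal $C$ such that every log-concave density on $\mathbb R^d$ with covariance $S$ is bounded by $C^d(\det S)^{-1/2}$.*

For the passage from convex bodies to densities, see Brazitikos et al. (2014, Chapter 2). We use Proposition 2 only for lower bounds.

**Statistical Learning Theory.** Let $P$ be a distribution on $\mathcal H\times\{-1,1\}$ with marginal $P_X$. Fix a version $\eta(x)$ of $\mathbb P[Y=1\mid X=x]$, and set $\operatorname{sgn}(0)=1$. We write $\mathcal E_{\rm c}(f)$ for the excess misclassification risk of $\operatorname{sgn}f$, and $\mathcal E_{\rm h}(f)$ for the excess risk under the hinge loss $\max\{0,1-yf(x)\}$. Both are relative to the Bayes risk of $P$. We have
$$\mathcal E_{\rm c}(f)=\int_{\{\operatorname{sgn}f\ne\operatorname{sgn}(2\eta-1)\}}|2\eta-1|\,dP_X\le\mathcal E_{\rm h}(f).$$
For $|f|\le1$, Zhang's identity states that
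$$\mathcal E_{\rm h}(f)=\int|f-\operatorname{sgn}(2\eta-1)|\,|2\eta-1|\,dP_X. \tag{1}$$
See Steinwart and Christmann (2008, Theorem 2.31).

**Kernels and SVMs.** Let $(H_\gamma,\|\cdot\|_\gamma)$ be the reproducing kernel Hilbert space of $k_\gamma(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$. By the reproducing property,
$$|f(x)-f(x')|\le\sqrt2\,\|f\|_\gamma\,\|x-x'\|/\gamma. \tag{2}$$
The SVM $f_{\mathcal D,\lambda,\gamma}$ minimizes over $H_\gamma$ the average hinge loss on the data set $\mathcal D$ plus $\lambda\|f\|_\gamma^2$.

## 3 Setup

**Two-stage sampling.** Let $(Q_n,Y_n)_{n\le N}$ be i.i.d. pairs of a distribution and a label. For each $n$ we observe $Y_n$ and $M$ independent samples $S^{(n)}_1,\dots,S^{(n)}_M$ from $Q_n$. Let $\kappa\le1$ be a measurable kernel on the sample space with separable reproducing kernel Hilbert space $\mathcal H$. The true and empirical KMEs are
$$X_n=\int\kappa(\cdot,s)\,dQ_n(s),\qquad \hat X_n=\frac1M\sum_{i=1}^M\kappa(\cdot,S_i^{(n)}).$$
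A variance computation gives $\mathbb E\|\hat X_n-X_n\|\le M^{-1/2}$. The SVM is trained on $\mathcal D=(\hat X_n,Y_n)_{n\le N}$, and risks refer to the law $P$ of $(X_n,Y_n)$. Our results also cover directly observed inputs $\hat X_n=X_n$, in which case all conditions on $M$ can be dropped.

**Geometric noise.** Let $\mathcal X_+=\{\eta>\frac12\}$ and $\mathcal X_-=\{\eta<\frac12\}$. Put $\Delta(x)=\operatorname{dist}(x,\mathcal X_\mp)$ for $x\in\mathcal X_\pm$, and $\Delta(x)=0$ otherwise. Define
$$\psi_P(t)=\int_{\{\Delta<t\}}|2\eta-1|\,dP_X .$$
As in Steinwart and Christmann (2008, Chapter 8), $P$ has *margin-noise exponent* $\beta>0$ if $\psi_P(t)\le C_\beta t^\beta$ for all $t>0$.

Fiedler (2026, Assumption 16) instead requires, for a nondegenerate Gaussian measure $G$ on $\mathcal H\neq\{0\}$, some $\alpha>0$, and all small $t>0$, that
$$\int_{\mathcal X_+\cup\mathcal X_-}\Big(1-2\int_{B(x,\Delta(x))}e^{-\|x-y\|^2/t}\,dG(y)\Big)|2\eta(x)-1|\,dP_X(x)\le Ct^\alpha. \tag{3}$$

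**Proposition 3.** *If (3) holds, then $\eta=\frac12$ almost surely.*

*Proof.* As $t\to0$, the inner integral tends to zero because $G$ has no atoms. By dominated convergence, the left side tends to $\int|2\eta-1|\,dP_X$. The right side tends to zero. ∎

The rates derived from (3) thus concern only problems in which every classifier is optimal. The general oracle inequality of that paper does not use (3).

**Input distributions.** We make the following assumption on the marginal.

**Assumption 4.** There is a log-concave probability measure $\mu$ on $\mathcal H$ with finite second moment such that $P_X=\rho\mu$ and $\|\rho\|_{L^3(\mu)}\le K$. Its covariance operator has infinite rank, with nonzero eigenvalues $\sigma_1\ge\sigma_2\ge\dots$.

Necessarily $K\ge1$. We assume no independence of coordinates, no compact support, and no lower bound on $\rho$. To match the upper and lower bounds we also use the following.

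**Assumption 5.** There are $b>1$ and $C_\sigma\ge1$ with $\sigma_j\le C_\sigma\,\sigma_i\,(i/j)^b$ for all $i\le j$.

This holds for $\sigma_j\asymp j^{-b}$, and for $\sigma_j\asymp\exp(-aj^r)$ with any $a,r>0$.

**Example 6.** The KME is linear, so it preserves log-concavity. For instance, let $(\phi_j)_{j\ge0}$ be the cosine basis of $L^2[0,1]$ and $\kappa(s,s')=\sum_j\tau_j\phi_j(s)\phi_j(s')$. Consider the random density $1+\sum_{j\ge1}a_jU_j\phi_j$, where the $U_j$ are independent and uniform on $[-1,1]$, and $\sqrt2\sum_j|a_j|\le1$. Its KME is log-concave with covariance eigenvalues $\tau_ja_j^2/3$. For directly observed inputs, $\mu$ can be any Gaussian measure of infinite rank. Brownian motion in $L^2[0,1]$ has $b=2$.

## 4 Approximation and Sample Complexity

Our bounds involve three functions of the spectrum. For $\gamma,\omega>0$ and $p\in(0,1)$, let
$$J(\gamma)=\prod_j\max\Big\{1,\frac{\sqrt{\sigma_j}}\gamma\Big\},\qquad D_p(\gamma)=\sum_j\min\Big\{1,\frac{\sigma_j}{\gamma^2}\Big\}^p,\qquad V(\omega)=\prod_j\max\Big\{1,\omega\sqrt{\frac{\sigma_j}j}\Big\}.$$

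### 4.1 Approximation Error

**Theorem 7.** *There is a universal $C$ with the following property. Let Assumption 4 hold, let $\gamma,\delta>0$ and $\varepsilon\in(0,1/e]$, and put $L=\ln(1/\varepsilon)$. If $p\in(0,1)$ and $D_p(\gamma)<\infty$, then there is $f\in H_\gamma$ with*
$$\mathcal E_{\rm h}(f)\le2\psi_P(\delta)+4K\varepsilon,\qquad \|f\|_\gamma^2\le J(\gamma)\exp\Big(\frac C{1-p}\Big(D_p(\gamma)+L+\frac{\gamma^2L^2}{\delta^2}\Big)\Big).$$

The factor $J(\gamma)$ replaces the $\gamma^{-d}$ of Steinwart and Scovel. The last term in the exponent is the price of resolving a margin smaller than the bandwidth. In infinite dimension, paying it can be cheaper than shrinking $\gamma$.

The proof is by duality. We first show that the features of a log-concave vector lie, outside an event of exponentially small probability, near a subspace of controlled dimension. Consequently, a signed measure $u\mu$ that is almost orthogonal to $H_\gamma$ has small total variation after Gaussian smoothing at scale $\gamma$. Proposition 1 transfers this to a finer scale. At that scale, log-concavity ensures that smoothing does not mix the two classes.

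### 4.2 Upper Bound

**Theorem 8.** *Let Assumptions 4 and 5 hold. There is $C$, depending only on $b$ and $C_\sigma$, with the following property. For $\delta>0$ and $\varepsilon\in(0,1/e]$, put*
$$\omega=\frac{\ln(1/\varepsilon)}\delta,\qquad N_0=\varepsilon^{-C}\,V(C\omega).$$
*There are $\lambda,\gamma>0$, depending only on $\delta,\varepsilon,b,C_\sigma$ and $(\sigma_j)$, such that for all $N\ge N_0$ and $M\ge\omega^2N_0$,*
$$\mathbb E\,\mathcal E_{\rm c}(f_{\mathcal D,\lambda,\gamma})\le\mathbb E\,\mathcal E_{\rm h}(f_{\mathcal D,\lambda,\gamma})\le2\psi_P(\delta)+10K\varepsilon .$$

The SVM uses the isotropic kernel and does not need to know $\mu$ or its eigenvectors.

### 4.3 Lower Bounds

Fix $\mu$ as in Assumption 4. Let $\mathcal P(\delta,\varepsilon)$ be the set of $P$ with
$$P_X=\mu,\qquad\psi_P(\delta)=0,\qquad\int|2\eta-1|\,d\mu\le\varepsilon.$$
The following bounds apply to methods that observe the $X_n$ exactly. They also apply under two-stage sampling whenever $\mu$ is the law of the KME of a random distribution, even if the $Q_n$ themselves are revealed. They do not require Assumption 5.

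**Theorem 9.** *There is a universal $c>0$ with the following property. Let $\delta>0$, $\varepsilon\in(0,e^{-4}]$ and $\omega=\ln(1/\varepsilon)/\delta$. If $1\le N\le V(c\omega)/4$, then every learning method $\hat f$ satisfies*
$$\sup_{P\in\mathcal P(\delta,\varepsilon)}\mathbb E\,\mathcal E_{\rm c}(\hat f)\ge\tfrac38\varepsilon .$$

Theorems 8 and 9 together give the formula in the abstract.

A *local averaging rule* predicts $\operatorname{sgn}\sum_nW_n(x)Y_n$ with weights $W_n(x)\ge0$. The weights may depend on $\mu$ and on all training inputs, but not on the labels. This includes nearest neighbour, histogram and kernel smoothing rules in any metric.

**Theorem 10.** *There is a universal $c>0$ with the following property. Let $\delta>0$ and $\varepsilon\in(0,\frac12]$. If $1\le N\le J(\delta/c)/4$, then every local averaging rule $\hat f$ satisfies*
$$\sup_{P\in\mathcal P(\delta,\varepsilon)}\mathbb E\,\mathcal E_{\rm c}(\hat f)\ge\varepsilon/600 .$$

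The product $J$ lacks the factors $j^{-1/2}$ in $V$. These factors account for the advantage of the SVM.

## 5 Learning Rates

Fix $\mu$, $K\ge1$ and $\beta,C_\beta>0$. Let $\mathcal P_\beta$ consist of all $P$ that satisfy Assumption 4 and $\psi_P(t)\le C_\beta t^\beta$ for $t>0$. Define
$$\mathcal E^*_N=\inf_{\hat f}\sup_{P\in\mathcal P_\beta}\mathbb E\,\mathcal E_{\rm c}(\hat f).$$

**Theorem 11.** *The following hold as $N\to\infty$.*

*(i) Let $\sigma_j\asymp j^{-b}$ with $b>1$, and let $M\ge N^{q}$ for some fixed $q>0$. Then*
$$\mathcal E_N^*\asymp\Big(\frac{\ln\ln N}{(\ln N)^{(b+1)/2}}\Big)^\beta ,$$
*and the Gaussian SVM attains this rate. Every local averaging rule has worst-case risk at least a constant times $(\ln N)^{-\beta b/2}$.*

*(ii) Let $\sigma_j\asymp\exp(-aj^r)$ with $a,r>0$, and let $M\ge N$. Then*
$$\ln\frac1{\mathcal E_N^*}\sim\beta\,\Big(\frac a2\Big)^{\frac1{r+1}}\Big(\frac{r+1}r\ln N\Big)^{\frac r{r+1}},$$
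*and the worst-case risk of the Gaussian SVM has the same asymptotics.*

*(iii) For every $\mu$ as in Assumption 4 and every $\alpha>0$, we have $N^\alpha\mathcal E_N^*\to\infty$.*

By (iii), a polynomial rate cannot follow from a finite margin-noise exponent in this setting. In (i), our bandwidth is $\gamma\asymp(\ln N)^{-b/2}$. It exceeds the resolved margin by a factor of order $\sqrt{\ln N}/\ln\ln N$.

**Remark 12.** Log-concavity cannot be dropped. Let $\sigma_j\asymp j^{-b}$, and allow all marginals whose covariance is dominated by that of $\mu$. Then the minimax risk under margin-noise exponent $\beta$ is at least a constant times $(\ln N)^{-\beta(b-1)/2}$. See Section C.3.

## 6 Conclusion

For inputs dominated by a log-concave measure, one product of covariance eigenvalues governs classification under geometric noise. The Gaussian SVM attains it, and for polynomial spectra local averaging does not.

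Several questions remain. We have not optimized the factor $\varepsilon^{-C}$. It is harmless in Theorem 11, but it prevents us from recovering the sharp exponents in fixed finite dimension. We have also not optimized $M$, and our choice of $\lambda$ and $\gamma$ is not data-driven. Finally, we have not matched the bounds for spectra that violate Assumption 5.

# Supplementary Material

By translation invariance we may assume that $\mu$ is centered. Let $\pi_d$ be the orthogonal projection onto the span of the first $d$ covariance eigenvectors, which we identify with $\mathbb R^d$. The image $\mu^d$ of $\mu$ under $\pi_d$ has a log-concave density and covariance $\operatorname{diag}(\sigma_1,\dots,\sigma_d)$.

## A Approximation by Gaussian Kernels

In this section, $C$ denotes universal constants that may change from line to line. In particular, they do not depend on $d$.

### A.1 Covering a log-concave vector

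**Lemma 13.** *Let $U$ be a log-concave vector in $\mathbb R^d$ with covariance $S$, and let $n\ge1$ be an integer. In each of the following cases there is a set $Z$ of the stated size with $\mathbb P[\operatorname{dist}(U,Z)>C\sqrt n]\le e^{-n}$.*

*(i) If $d\le n$, then $|Z|\le e^{Cn}\det(I+S)^{1/2}$.*

*(ii) If $\operatorname{tr}S\le n$, then $|Z|\le e^{Cn}$.*

*Proof.* Let $q$ be the log-concave density of $U+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $U$. Put
$$F(x)=\mathbb Ee^{-\|x-U\|^2/2}=(2\pi)^{d/2}q(x).$$
Integrating $q(\frac{x+x_0}2)\ge\sqrt{q(x)q(x_0)}$ over $x$ and optimizing over $x_0$ gives $\int\sqrt q\le2^d\|q\|_\infty^{-1/2}$. Since Gaussians maximize entropy for a given covariance, $\|q\|_\infty\ge(2\pi e)^{-d/2}\det(I+S)^{-1/2}$.

The function $q^{-1/2}$ is convex, so Jensen's inequality gives $\mathbb Eq(U)^{-1/2}\le\mathbb Eq(U+\xi)^{-1/2}=\int\sqrt q$. Using $2e^{1/4}<e$, we obtain
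$$\mathbb EF(U)^{-1/2}\le e^d\det(I+S)^{1/4}. \tag{4}$$

(i) By (4) and Markov's inequality, $F(U)\ge\tau:=e^{-4n}\det(I+S)^{-1/2}$ with probability at least $1-e^{-n}$. Let $Z$ be a maximal $\sqrt n$-separated subset of $\{F\ge\tau\}$. Comparing volumes, a ball of radius $k\sqrt n$ contains at most $(2k+1)^d\le(2k+1)^n$ points of $Z$. Hence
$$|Z|\,\tau\le\sup_x\sum_{z\in Z}e^{-\|z-x\|^2/2}\le\sum_{k\ge1}\big((2k+1)e^{-(k-1)^2/2}\big)^n\le e^{Cn}.$$
By maximality, every point of $\{F\ge\tau\}$ is within $\sqrt n$ of $Z$.

(ii) We may assume $S=\operatorname{diag}(s_j)$. Let $G$ be an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries and columns $G_j$. By Hadamard's inequality,
$$\mathbb E\det(I+GSG^\top)=\mathbb E\det(I+S^{1/2}G^\top GS^{1/2})\le\mathbb E\prod_j(1+s_j\|G_j\|^2)\le e^n.$$
Define
$$\bar F(x)=\mathbb E_G\mathbb E_Ue^{-\|G(x-U)\|^2/2}=\mathbb E_U\big(1+\|x-U\|^2/n\big)^{-n/2}.$$
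Apply (4) to $GU\in\mathbb R^n$ for each fixed $G$, and average over $G$. Jensen's inequality, used on both sides, gives $\mathbb E\bar F(U)^{-1/2}\le e^{5n/4}$. Thus $\bar F(U)\ge e^{-9n/2}$ with probability at least $1-e^{-n}$.

Put $r=e^6\sqrt n$. If $\bar F(x)\ge e^{-9n/2}$, then
$$\mathbb P[\|U-x\|\le r]\ge e^{-9n/2}-e^{-6n}\ge e^{-5n}.$$
A maximal set of such points $x$ with mutual distances greater than $2r$ therefore has at most $e^{5n}$ elements. Every such point lies within $2r$ of this set. ∎

### A.2 A square root of the Gaussian kernel

Fix $\gamma>0$ and $p\in(0,1)$, and put $s=\gamma^2/4$ and $t=1-p$. For $x\in\mathbb R^d$ define the unit vector
$$\Psi(x)=\varphi_s(\cdot-x)^{1/2}\in L^2(\mathbb R^d).$$
Given $z\in\mathbb R^d$, write $a=(x-z)/\gamma$ and $\zeta=(y-z)/\sqrt s$. Then $\Psi(x)(y)=\Psi(z)(y)\,e^{\langle a,\zeta\rangle-\|a\|^2}$.

The functions $e^z_\alpha=\Psi(z)\,\mathrm{He}_\alpha(\zeta)/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis, where $\mathrm{He}_\alpha$ are the Hermite polynomials. Their generating function gives
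$$\langle\Psi(x),e^z_\alpha\rangle^2=\prod_{j=1}^de^{-a_j^2}\frac{a_j^{2\alpha_j}}{\alpha_j!}. \tag{5}$$
The right side is a product of Poisson probabilities. The case $\alpha=0$ reads
$$\langle\Psi(x),\Psi(z)\rangle^2=k_\gamma(x,z). \tag{6}$$

**Lemma 14.** *Let $X\sim\mu^d$. For every integer $n\ge D_p(\gamma)$ there is a subspace $E\subset L^2(\mathbb R^d)$ with*
$$\dim E\le J(\gamma)e^{Cn/t},\qquad\mathbb E\operatorname{dist}(\Psi(X),E)^2\le3e^{-n}.$$

*Proof.* Put $v_j=\min\{1,\sigma_j/\gamma^2\}$ and $\|x\|_*^2=\sum_jv_j^{-t}x_j^2/\gamma^2$. Split the vector $(v_j^{-t/2}X_j/\gamma)_j$ into two blocks.

The coordinates with $v_j=1$ number at most $n$, and their covariance $S$ satisfies $\det(I+S)^{1/2}\le2^{n/2}J(\gamma)$. The remaining coordinates have total variance at most $\sum_j v_j^p\le n$. Apply Lemma 13(i) to the first block and Lemma 13(ii) to the second, omitting an empty block. Taking the product and undoing the scaling gives a set $Z$ with
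$$|Z|\le J(\gamma)e^{Cn},\qquad\mathbb P\Big[\min_{z\in Z}\|X-z\|_*^2>C_1n\Big]\le2e^{-n},$$
where $C_1$ is universal.

Let $w_j=\ln(1+1/v_j)$, $T=(C_1+1)n/t$ and $\Lambda=\{\alpha:\sum_jw_j\alpha_j\le T\}$. Then
$$|\Lambda|\le e^T\sum_\alpha e^{-\sum_jw_j\alpha_j}=e^T\prod_j(1+v_j)\le e^{T+n}.$$
So $E=\operatorname{span}\{e^z_\alpha:z\in Z,\ \alpha\in\Lambda\}$ has the claimed dimension.

Suppose that $\|x-z\|_*^2\le C_1n$ for some $z\in Z$. By (5), the Poisson moment generating function, and the bound $e^{tw_j}-1\le v_j^{-t}$,
$$\operatorname{dist}(\Psi(x),E)^2\le\sum_{\alpha\notin\Lambda}\langle\Psi(x),e^z_\alpha\rangle^2\le\exp\Big(-tT+\sum_ja_j^2(e^{tw_j}-1)\Big)\le e^{-tT+\|x-z\|_*^2}\le e^{-n}.$$
For all other $x$ the distance is at most one. ∎

### A.3 From kernel means to total variation

For a finite signed measure $\nu$ on $\mathbb R^d$, let
$$\|\nu\|_{\gamma,*}=\sup_{\|f\|_\gamma\le1}\int f\,d\nu=\Big(\iint k_\gamma\,d\nu\,d\nu\Big)^{1/2}.$$

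**Lemma 15.** *Let $n\ge\max\{7,D_p(\gamma)\}$ be an integer, and put $R^2=J(\gamma)e^{Cn/t}$ for a sufficiently large universal $C$. Let $\nu=u\mu^d$ with $\|u\|_{L^3(\mu^d)}\le1$ and $\|\nu\|_{\gamma,*}\le1/R$. Then for all $\theta\in(0,1]$,*
$$\|\nu*\varphi_{\theta s}\|_{L^1(\mathbb R^d)}\le e^{-\theta n/16}.$$

*Proof.* Take $E$ from Lemma 14, and choose $C$ so that $R^2\ge e^n\dim E$. For measurable $h$ with $|h|\le1$,
$$\int h\cdot(\nu*\varphi_s)\,dy=\int\langle\Psi(x),h\Psi(x)\rangle\,d\nu(x).$$
Let $B$ be the compression to $E$ of multiplication by $h$. Its operator norm is at most one, so $\|B\|_{\rm HS}\le\sqrt{\dim E}$. Moreover,
$$|\langle\Psi(x),h\Psi(x)\rangle-\langle\Psi(x),B\Psi(x)\rangle|\le2\operatorname{dist}(\Psi(x),E).$$
By (6), the operator $\int\Psi\otimes\Psi\,d\nu$ has Hilbert–Schmidt norm $\|\nu\|_{\gamma,*}$. We apply the Cauchy–Schwarz inequality to both terms and take the supremum over $h$:
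$$\|\nu*\varphi_s\|_{L^1}\le\sqrt{\dim E}\,\|\nu\|_{\gamma,*}+2\|u\|_2\sqrt{3e^{-n}}\le5e^{-n/2}\le e^{-n/4}.$$

In the notation of Proposition 1, $\|u_\tau\|_1=\|\nu*\varphi_\tau\|_{L^1}$ for every $\tau>0$. Since $\|u_s\|_3\le\|u\|_3\le1$, Hölder's inequality gives
$$\|u_s\|_2\le\|u_s\|_1^{1/4}\|u_s\|_3^{3/4}\le e^{-n/16}.$$
Proposition 1 now yields $\|u_{\theta s}\|_1\le\|u_{\theta s}\|_2\le e^{-\theta n/16}$. ∎

### A.4 Proof of Theorem 7 (Approximation error)

Set
$$\theta=\min\Big\{1,\frac{\delta^2}{16\gamma^2L}\Big\},\qquad n=\Big\lceil D_p(\gamma)+16L+\frac{256\gamma^2L^2}{\delta^2}\Big\rceil,\qquad\tau=\theta s.$$
Then $\theta n\ge16L$ and $\tau\le\delta^2/(64L)$. The number $R$ from Lemma 15 is independent of $d$, and $R^2$ obeys the norm bound in the theorem. The image $P^d$ of $P_X$ under $\pi_d$ has density $\rho_d=\mathbb E_\mu[\rho\mid\pi_d]$ with respect to $\mu^d$, and $\|\rho_d\|_3\le K$.

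**Separating the classes.** Define
$$A_\pm=\{x\in\mathcal X_\pm:\Delta(x)\ge\delta\},\qquad A^d_\pm=\{z\in\mathbb R^d:\operatorname{dist}(z,A_\pm)\le\delta/4\}.$$
The closed sets $A_+^d$ and $A_-^d$ are at distance at least $\delta/2$.

Let $X\sim\mu^d$, and let $q_y$ be the conditional density of $X$ given that $\tilde X=X+\sqrt\tau\xi$ equals $y$. It is proportional to $e^{-\|x-y\|^2/(2\tau)}$ times a log-concave function, so
$$q_y\Big(\frac{x+x'}2\Big)\ge e^{\|x-x'\|^2/(8\tau)}\sqrt{q_y(x)q_y(x')}.$$
Writing $q_y(A)=\int_Aq_y$, the Prékopa–Leindler inequality gives
$$\sqrt{q_y(A^d_+)\,q_y(A^d_-)}\le e^{-\delta^2/(32\tau)}\le\varepsilon^2.$$

Let $h(y)=\operatorname{sgn}(q_y(A_+^d)-q_y(A_-^d))$ and $g=h*\varphi_\tau$. Then $|g|\le1$. The function $\Gamma=(1-g)1_{A^d_+}+(1+g)1_{A^d_-}$ takes values in $[0,2]$ and satisfies
$$\int\Gamma\,d\mu^d=2\,\mathbb E\min\{q_{\tilde X}(A^d_+),q_{\tilde X}(A^d_-)\}\le2\varepsilon^2.$$
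By the Cauchy–Schwarz inequality, $\int\Gamma\,dP^d\le2K\varepsilon$.

If $x\in A_\pm$ and $\|x-\pi_dx\|\le\delta/4$, then $\pi_dx\in A^d_\pm$. Hence (1) gives
$$\mathcal E_{\rm h}(g\circ\pi_d)\le2\psi_P(\delta)+2K\varepsilon+2P_X[\|x-\pi_dx\|>\delta/4]. \tag{7}$$

**Approximating the separator.** The ball of radius $R$ in $H_\gamma$ is weakly compact, and the unit ball of $L^\infty(P^d)$ is weak-$*$ compact. The minimax theorem, applied to $(f,w)\mapsto\int(g-f)w\,dP^d$, gives
$$\min_{\|f\|_\gamma\le R}\|g-f\|_{L^1(P^d)}=\sup_{|w|\le1}\Big(\int gw\,dP^d-R\,\|wP^d\|_{\gamma,*}\Big).$$
Given $w$, put $u=w\rho_d/K$ and $\nu=u\mu^d$. Then $\|u\|_3\le1$, and the expression in parentheses equals $K(\int g\,d\nu-R\|\nu\|_{\gamma,*})$.

If $\|\nu\|_{\gamma,*}>1/R$, this is negative, because $\int g\,d\nu\le1$. Otherwise Lemma 15 gives
$$\int g\,d\nu=\int h\cdot(\nu*\varphi_\tau)\,dy\le e^{-\theta n/16}\le\varepsilon.$$
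So there is $f\in H_\gamma$ with $\|f\|_\gamma\le R$ and $\|g-f\|_{L^1(P^d)}\le K\varepsilon$.

**Removing the projection.** The hinge loss is 1-Lipschitz. By (2), (7) and Markov's inequality,
$$\mathcal E_{\rm h}(f)\le2\psi_P(\delta)+3K\varepsilon+\Big(\frac8\delta+\frac{\sqrt2R}\gamma\Big)\int\|x-\pi_dx\|\,dP_X(x).$$
The last integral is at most $K(\sum_{j>d}\sigma_j)^{1/2}$. Choosing $d$ large makes the last term at most $K\varepsilon$. ∎

## B Proof of Theorem 8 (Upper bound)

Constants in this section may depend on $b$ and $C_\sigma$.

**Choosing the bandwidth.** Let $m\ge1$ be the smallest integer with $\omega^2\sigma_m\le m$. Put $\gamma=\sqrt m/\omega$ and $p=(b+1)/(2b)$. Then $pb>1$ and $\sigma_m\le\gamma^2$, so Assumption 5 gives
$$D_p(\gamma)\le m+C_\sigma^p\sum_{j>m}(m/j)^{pb}\le Cm.$$
Also $\gamma^2L^2/\delta^2=m$. By minimality of $m$,
$$J(\gamma)\le\prod_{j<m}\omega\sqrt{\sigma_j/j}=V(\omega),\qquad a^{m-1}V(\omega)\le V(a\omega)\quad\text{for }a\ge1.$$
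Since $L\ge1$, Theorem 7 provides $f_0\in H_\gamma$ with $\mathcal E_{\rm h}(f_0)\le2\psi_P(\delta)+4K\varepsilon$ and
$$\|f_0\|_\gamma^2\le V(\omega)e^{C(m+L)}\le\varepsilon^{-C_2}V(C_2\omega)=:R^2.$$
Set $\lambda=\varepsilon/R^2$.

**Bounding the estimation error.** Both $f_0$ and $f_{\mathcal D,\lambda,\gamma}$ lie in the ball $\mathcal B=\{\|f\|_\gamma\le\lambda^{-1/2}\}$. For the SVM this follows by comparing its objective with that of $f=0$.

Let $\mathcal R$ be the hinge risk. Let $\bar{\mathcal R}$ and $\hat{\mathcal R}$ be its empirical versions based on $X_n$ and $\hat X_n$, respectively. Symmetrization and contraction, and for the second bound (2), give
$$\mathbb E\sup_{\mathcal B}(\mathcal R-\bar{\mathcal R})\le\frac2{\sqrt{\lambda N}},\qquad\mathbb E\sup_{\mathcal B}|\bar{\mathcal R}-\hat{\mathcal R}|\le\frac{\sqrt2}{\gamma\sqrt{\lambda M}}.$$
We have $\hat{\mathcal R}(f_{\mathcal D,\lambda,\gamma})\le\hat{\mathcal R}(f_0)+\lambda\|f_0\|_\gamma^2$ and $\mathbb E\bar{\mathcal R}(f_0)=\mathcal R(f_0)$. Therefore
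$$\mathbb E\,\mathcal E_{\rm h}(f_{\mathcal D,\lambda,\gamma})\le\mathcal E_{\rm h}(f_0)+\varepsilon+\frac2{\sqrt{\lambda N}}+\frac{2\sqrt2}{\gamma\sqrt{\lambda M}}.$$
Take $C=C_2+3$ in the theorem. Then $\lambda N\ge\varepsilon^{-2}$, and $\gamma\ge1/\omega$ gives $\gamma^2\lambda M\ge\varepsilon^{-2}$. The last three terms sum to at most $6\varepsilon\le6K\varepsilon$. ∎

## C Lower Bounds

A ball of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. By Proposition 2, there is a universal $C_0$ such that
$$\mu^m(B(z,r))\le\prod_{j\le m}\frac{C_0r}{\sqrt{m\sigma_j}}\qquad\text{for all }z\in\mathbb R^m. \tag{8}$$

In Sections C.1 and C.2, only the conditional law of the labels varies. Under two-stage sampling, we fix the law of $Q$ and draw the label according to the value of $\eta$ at the KME of $Q$. Conditioning on the inputs then includes the distributions and their samples, and the proofs are unchanged.

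### C.1 Proof of Theorem 9 (All methods)

Let $c=1/(2\sqrt eC_0)$ and $L=\ln(1/\varepsilon)\ge4$. Let $m$ be the number of factors of $V(c\omega)$ that exceed one. Since $V(c\omega)\ge4$, we have $m\ge1$. Put $r=2m/\omega$. By (8) and $m!\ge(m/e)^m$,
$$\mu^m(B(z,r))\le\prod_{j\le m}\frac{2C_0\sqrt m}{\omega\sqrt{\sigma_j}}\le\frac1{V(c\omega)}\le\frac1{4N}.$$

**Constructing separated cells.** We use a variant of random ball carving (Charikar et al. 1998). Let $Z$ be a Poisson process in $\mathbb R^m$ with intensity $1/\operatorname{vol}B(0,r+\delta)$. For $z\in Z$, put
$$G_z=B(z,r)\setminus\bigcup_{z'\in Z\setminus\{z\}}B(z',r+\delta).$$
Distinct cells are at distance at least $\delta$.

A fixed point $x$ lies in a cell if $B(x,r+\delta)$ contains exactly one point of $Z$ and that point lies in $B(x,r)$. This event has probability
$$e^{-1}\Big(\frac r{r+\delta}\Big)^m\ge e^{-1-m\delta/r}=e^{-1-L/2}.$$
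By Fubini's theorem, some realization has finitely many cells of total $\mu^m$-mass $w\ge e^{-2-L/2}\ge\varepsilon$. Denote their preimages under $\pi_m$ by $A_1,\dots,A_k$. These sets are at mutual distance at least $\delta$, and each has $\mu$-mass at most $1/(4N)$.

**Randomizing the labels.** For $s\in\{-1,1\}^k$, set
$$2\eta_s-1=\frac\varepsilon w\sum_is_i1_{A_i}.$$
The resulting distributions belong to $\mathcal P(\delta,\varepsilon)$. Draw $s$ uniformly. With probability at least $3/4$, no training input lies in $A_i$, and on this event the data are independent of $s_i$. The average excess risk is thus at least
$$\frac\varepsilon w\sum_i\mu(A_i)\cdot\frac34\cdot\frac12=\frac38\varepsilon. \qquad∎$$

### C.2 Proof of Theorem 10 (Local averaging)

Let $c=1/(64C_0)$, let $m\ge1$ be the number of factors of $J(\delta/c)$ that exceed one, and put $r=64\sqrt m\,\delta$. By (8), every ball of radius $r$ has $\mu^m$-mass at most $1/(4N)$. For an independent test input $X$, the event
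$$\Omega=\{\|\pi_m(X_n-X)\|>r\text{ for all }n\}$$
therefore has probability at least $3/4$.

**Constructing the labels.** Let $\chi$ be 1-periodic. On $[0,1)$, let it equal $-1$ on $[0,\frac1{16}]$, $+1$ on $[\frac2{16},\frac{15}{16}]$, and zero elsewhere. Draw $v\sim\mathcal N(0,r^{-2}I_m)$ and an independent $U$ that is uniform on $[0,1)$. Set
$$T(x)=\langle v,\pi_mx\rangle+U\bmod1,\qquad2\eta(x)-1=\varepsilon\,\chi(T(x)).$$
Call $v$ *admissible* if $\|v\|\le4\sqrt m/r$. By Markov's inequality, this has probability at least $15/16$. For admissible $v$ the two classes are at distance at least $1/(16\|v\|)\ge\delta$, so the distribution belongs to $\mathcal P(\delta,\varepsilon)$.

**Bounding the mean vote.** Condition on inputs for which $\Omega$ holds. This fixes the weights $W_n=W_n(X)$. The phase $T(X)$ is uniform and independent of $v$. Condition also on a value $T(X)\in[0,\frac1{16}]$, so that the Bayes label of $X$ is $-1$. If all weights vanish, the rule predicts $+1$ and errs. Otherwise normalize them to sum to one.

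Each $T(X_n)$ is now a Gaussian variable of variance at least one, reduced modulo one. Its density is at most $1+(2\pi)^{-1/2}<2$. Since $\int_0^1(1-\chi)=\frac14$, the nonnegative variable $\sum_nW_n(1-\chi(T(X_n)))$ has mean at most $\frac12$. Hence, with probability at least $\frac12-\frac1{16}=\frac7{16}$, the vector $v$ is admissible and $\sum_nW_n\chi(T(X_n))>0$.

**Bounding the label noise.** Condition further on such a $v$. The variables $\zeta_n=Y_n-\varepsilon\chi(T(X_n))$ are independent and centered, with $|\zeta_n|\le\frac32$ and $\mathbb E\zeta_n^2\ge\frac34$. Thus $\mathbb E\zeta_n^4\le3(\mathbb E\zeta_n^2)^2$, and $S=\sum_nW_n\zeta_n$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By Hölder's inequality,
$$\tfrac13\mathbb ES^2\le(\mathbb E|S|)^2=4(\mathbb ES_+)^2\le4\,\mathbb ES^2\,\mathbb P[S>0].$$
So $S>0$ with probability at least $1/12$. In that case $\sum_nW_nY_n>0$, and the rule errs.

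Altogether, the excess risk, multiplied by the indicator of admissibility and averaged over $(v,U)$, is at least
$$\varepsilon\cdot\frac34\cdot\frac1{16}\cdot\frac7{16}\cdot\frac1{12}>\frac\varepsilon{600}. \qquad∎$$

### C.3 Proof of Remark 12 (Necessity of log-concavity)

Let $m=\lceil\log_2(4N)\rceil$, and let $G$ be a uniformly random invertible $m\times m$ matrix over $\mathbb F_2$. At most $2^{0.47m}$ vectors have weight at most $m/10$. For $z\ne0$, the vector $Gz$ is uniform among nonzero vectors. For large $m$ we have $2^{0.94m}<2^m-1$, so a union bound gives a $G$ for which the code $\{(z,Gz)\}$ has minimum distance at least $m/10$.

Write a uniform codeword as a vector in $\{-1,1\}^{2m}$. Each half has identity covariance, so the whole vector has covariance at most $2I$. Scale it by $\sqrt{\sigma_{2m}/2}$ and place it in the first $2m$ eigendirections. Its covariance is then dominated by that of $\mu$.

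This marginal has $2^m\ge4N$ equally likely atoms at mutual distance at least $\delta$, with $\delta\asymp\sqrt{m\sigma_{2m}}\asymp(\ln N)^{-(b-1)/2}$. The label randomization of Section C.1, with $\varepsilon=C_\beta\delta^\beta$, proves the claim. ∎

## D Proof of Theorem 11 (Learning rates)

For small $\delta$, put $\varepsilon=C_\beta\delta^\beta$ and $\omega=\ln(1/\varepsilon)/\delta$. Then $\mathcal P(\delta,\varepsilon)\subset\mathcal P_\beta$, since its members have $\psi_P(t)=0$ for $t\le\delta$ and $\psi_P(t)\le\varepsilon$ for all $t$. Conversely, every $P\in\mathcal P_\beta$ has $\psi_P(\delta)\le\varepsilon$.

Theorem 8 therefore bounds the worst-case risk of the SVM by $12K\varepsilon$ whenever $\omega\ge1$ and $\omega^2N_0\le\min\{N,M\}$. Theorem 9 gives $\mathcal E^*_N\ge\frac38\varepsilon$ whenever $V(c\omega)\ge4N$.

(i) Comparing sums with integrals gives $\ln V(\omega)\asymp\omega^{2/(b+1)}$ as $\omega\to\infty$, and $\ln J(\gamma)\asymp\gamma^{-2/b}$ as $\gamma\to0$. Take
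$$\delta=A\,\frac{\ln\ln N}{(\ln N)^{(b+1)/2}}.$$
Then
$$\ln(1/\varepsilon)\sim\frac{\beta(b+1)}2\ln\ln N,\qquad\omega\sim\frac{\beta(b+1)}{2A}(\ln N)^{(b+1)/2}.$$
For a large constant $A$, eventually $\omega^2N_0\le N^{\min\{1,q\}}$. For a small constant $A$, eventually $V(c\omega)\ge4N$. This proves both bounds. For local averaging, apply Theorem 10 with $\delta=A(\ln N)^{-b/2}$ and a small constant $A$.

(ii) The number of factors of $V(\omega)$ that exceed one is $m\sim(2\ln\omega/a)^{1/r}$. Hence
$$\ln V(\omega)=\sum_{j\le m}\Big(\ln\omega-\frac a2j^r\Big)+O(m\ln m)\sim\frac r{r+1}\Big(\frac2a\Big)^{1/r}(\ln\omega)^{\frac{r+1}r}.$$
We have $\ln\omega\sim\ln(1/\delta)$ and $\ln(1/\varepsilon)=O(\ln\omega)$. So $\ln(\omega^2N_0)$ and $\ln V(c\omega)$ are both asymptotic to this expression. Take
$$\ln\frac1\delta=A\Big(\frac a2\Big)^{\frac1{r+1}}\Big(\frac{r+1}r\ln N\Big)^{\frac r{r+1}}.$$
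For large $N$, the upper bound applies for every fixed $A\in(0,1)$, and the lower bound applies for every fixed $A>1$.

(iii) For each fixed $m$ there is $c_m>0$ with $V(\omega)\ge c_m\omega^m$. Take $\delta=N^{-\alpha/(2\beta)}$ and $m>2\beta/\alpha$. Then $V(c\omega)\ge4N$ for large $N$, and so $\mathcal E_N^*\ge\frac38C_\beta N^{-\alpha/2}$. ∎
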